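# On the Worst-case Tail Exponents of Graph-based Scan Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tightness of the graph-based change-point processes on $[\epsilon,1-\epsilon]$ implies that, under the permutation null, the scan statistic is unlikely to exceed a large threshold $b$. It does not say how unlikely. For fixed $\epsilon$ and $b\to\infty$, we determine the worst case on the logarithmic scale and construct graphs that attain it. Let $\kappa=(1-2\epsilon)/\{2\epsilon(1-\epsilon)\log((1-\epsilon)/\epsilon)\}$. For the weighted edge-count scan on $n$ observations with $b=o(n)$, the largest tail probability over all graphs is $\exp\{-(1+o(1))b/(\sqrt2\kappa)\}$. For graphs with about $kn$ edges that satisfy the tightness condition of Chu and Chen (2023), and $b=o(\sqrt{kn})$, the worst-case exponent is $b/\sqrt2$ if $b=O(k)$, and $b/\max(\sqrt2,\sqrt\kappa)$ if $k=o(b)$. The latter is attained by a clique when $\epsilon$ is above a critical value $\epsilon_*\approx0.1018$, and by a set of hubs when $\epsilon$ is below it. Under the same condition, with $k=o(b)$ and $b=o(\sqrt{kn})$, the worst-case exponent for $k$-minimum spanning trees of metric spaces is $2\epsilon(1-\epsilon)b^2/k$, whereas the Gaussian limit suggests $b^2/2$.

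## 1. Introduction

A change-point test scans a sequence of observations for a time at which their distribution changes, and its use depends on calibrating the maximum of the scan. For high-dimensional and non-Euclidean data, Chen and Zhang (2015) and Chu and Chen (2019) build the scan from edge counts in a similarity graph. They approximate its permutation $p$-value by means of a Gaussian limit.

This limit is now well understood. Zhu and Chen (2024) weakened the conditions for normality at a single split. Chu and Chen (2023) proved tightness on $[\epsilon,1-\epsilon]$, for sparse and dense graphs, by computing fourth product moments. Wu, Cai, Chen and Zhou (2026) used martingales to obtain the Gaussian process limit when no eigenvalue of the centered adjacency matrix and no centered degree dominates. They also gave a spectral approximation that allows dominant eigenvalues.

These results concern a fixed threshold $b$. Tightness guarantees that the tail probability is small for large $b$, whether or not the limit is Gaussian, but fourth moments can only give a power of $b$. At a single split, the combinatorial Hanson–Wright inequalities of Sambale and Sinulis (2022) and Zou, Xu, Ding and Han (2026) give exponential decay, without a sharp constant in the exponent. We know of no matching lower bounds and no description of the worst graphs.

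In this paper, we find how far the boundedness supplied by tightness can be strengthened. For fixed $\epsilon$, and in the ranges of $b$ given in the abstract, we obtain the exact worst-case exponent for three classes: all graphs, the graphs covered by the tightness theorem of Chu and Chen, and the $k$-minimum spanning trees among the latter. Each upper bound is matched by an explicit graph. For the second class, when $b$ is much larger than the average degree, the exponent has a phase transition in the trimming fraction. A competition between cliques and hubs is familiar from upper tails of triangle counts in random graphs (Lubetzky and Zhao, 2017). Here the ordering is random and the graph is the object being optimized.

Section 2 recalls the statistics, Section 3 states the results, and Section 4 contains the proofs.

## 2. Review of the graph-based framework

Let $G$ be a simple graph on $n$ observations, with $|G|$ edges and degrees $d_i=|G_i|$. A common choice is the $k$-minimum spanning tree ($k$-MST). It is the union of $k$ spanning trees, each of minimum length among those that use no edge of the earlier ones.

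Let $R_1(t)$ count the edges within the first $t$ observations and $R_2(t)$ those within the last $n-t$. Put
$$R_w(t)=\frac{n-t-1}{n-2}R_1(t)+\frac{t-1}{n-2}R_2(t),\qquad R_{\rm diff}(t)=R_1(t)-R_2(t).$$
Under the permutation null, $G$ is fixed and its nodes are placed in uniformly random order. Chu and Chen (2019) show that
$$\mathbf{Var}\,R_w(t)=v_t^2\sigma^2,\qquad \mathbf{Var}\,R_{\rm diff}(t)=\frac{t(n-t)}{n(n-1)}V_G,$$
where $V_G=\sum_i\tilde d_i^{\,2}$, $\tilde d_i=d_i-2|G|/n$, and
$$v_t^2=\frac{t(t-1)(n-t)(n-t-1)}{n(n-1)(n-2)(n-3)},\qquad \sigma^2=|G|-\frac{\sum_i d_i^2}{n-2}+\frac{2|G|^2}{(n-1)(n-2)}.\tag{1}$$
The basic processes $Z_w(t)$ and $Z_{\rm diff}(t)$ are the standardized versions of $R_w(t)$ and $R_{\rm diff}(t)$. Whenever one of them is mentioned, its variance is assumed positive. The max-type and generalized statistics are $M=\max(|Z_{\rm diff}|,Z_w)$ and $S=Z_w^2+Z_{\rm diff}^2$.

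### 2.1. Notation

We fix $\epsilon\in(0,1/2)$ and write $X^*=\max_{\epsilon n\le t\le(1-\epsilon)n}X(t)$. The graph, the threshold $b$ and the density $k$, where $|G|\sim kn$, depend on $n$. Both $f=O(g)$ and $f\precsim g$ denote upper bounds only. Constants $C$ depend only on $\epsilon$ unless indicated otherwise. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ for the operator and Frobenius norms. The clique $K_h$ and the complete bipartite graph $K_{h,\ell}$ are padded to $n$ nodes with isolated nodes.

## 3. Tails of the basic processes

### 3.1. Tightness conditions and tail probabilities

Chu and Chen (2023) prove that $Z_w$ is tight under condition (W) and that $Z_{\rm diff}$ is tight under condition (D):
$$\text{(W)}\quad k\succsim1,\ \ \sum_i d_i^2=o(kn^2);\qquad\qquad\text{(D)}\quad k\succsim1,\ \ V_G\succsim k^2.$$
Condition (W) implies $k=o(n)$ and $\sigma^2\sim kn$. The supremum of the Gaussian limit has logarithmic tail $-(1+o(1))b^2/2$, which is the benchmark for what follows.

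Define
$$\kappa(u)=\frac{1-2u}{2u(1-u)\log\frac{1-u}{u}},\qquad \kappa=\kappa(\epsilon),\qquad \gamma=\frac{1-2\epsilon}{\sqrt{\epsilon(1-\epsilon)}},$$
with $\kappa(1/2)=1$. If $z=\log\{(1-u)/u\}$, then $\kappa(u)=\sinh(z)/z$. Hence $\kappa>1$, and $\kappa(u)\le\kappa$ on $[\epsilon,1-\epsilon]$. The equation $\kappa(\epsilon_*)=2$ has a unique root $\epsilon_*\approx0.1018$ in $(0,1/2)$.

### 3.2. Main Results

**Theorem 3.1 (all graphs).** *For each $\delta\in(0,1)$ there are $C_\delta$ and $n_\delta$, depending only on $\epsilon$ and $\delta$, such that for every $n\ge n_\delta$, every graph and every $b\ge1$,*
$$\mathbf P(|Z_w|^*>b)\le C_\delta e^{-(1-\delta)b/(\sqrt2\kappa)},\qquad \mathbf P(|Z_{\rm diff}|^*>b)\le C_\delta e^{-(1-\delta)b^2/(2\kappa)}.$$
*Both exponents are attained as $b\to\infty$:*

*(i) If $b=o(n)$, then $K_h$ with $h=\lceil\sqrt2\,b/\gamma^2\rceil$ has $\log\mathbf P(Z_w^*>b)\sim-b/(\sqrt2\kappa)$.*

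*(ii) If $b=o(\sqrt n)$, then $K_{h,\lfloor n/2\rfloor}$ with $h=\lceil b^2/\gamma^2\rceil$ satisfies (D) and has $\log\mathbf P(Z_{\rm diff}^*>b)\sim-b^2/(2\kappa)$.*

The clique in (i) has only about $b^2/\gamma^4$ edges. When there are many more edges than this, the exponent improves.

**Theorem 3.2 (graphs with many edges).** *Let $b\to\infty$.*

*(i) If $b=o(\sigma)$, and in particular if (W) holds and $b=o(\sqrt{kn})$, then*
$$\log\mathbf P(|Z_w|^*>b)\le-(1+o(1))\frac{b}{\max(\sqrt2,\sqrt\kappa)}.$$

*(ii) If (W) holds and $b=O(k)$, then $\log\mathbf P(|Z_w|^*>b)\le-(1+o(1))\,b/\sqrt2$.*

*(iii) Let $1\precsim k=o(n)$ and $b=o(\sqrt{kn})$ be given. The clique $K_h$ with $h=\lceil\sqrt{2kn}\rceil$ has $|G|\sim kn$, satisfies (W), and has*
$$\log\mathbf P(Z_w^*>b)\ge-(1+o(1))\,b/\sqrt2.$$
*If also $k=o(b)$, then $K_{h,\ell}$ with $h=\lceil\sqrt\kappa\,b/\gamma^2\rceil$ and $\ell=\lceil kn/h\rceil$ has $|G|\sim kn$, satisfies (W), and has*
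$$\log\mathbf P(Z_w^*>b)\ge-(1+o(1))\,b/\sqrt\kappa.$$

Thus, under (W), the bound in (ii) is attained, and the bound in (i) is attained whenever $k=o(b)$. The clique attains (i) for $\epsilon\ge\epsilon_*$, and the $h$ hubs of $K_{h,\ell}$ attain it for $\epsilon\le\epsilon_*$. The common choices $\epsilon=0.05$ and $\epsilon=0.1$ both lie on the hub side.

**Theorem 3.3 ($k$-MST).** *Let $k\ge1$ be an integer, with $k=o(b)$ and $b=o(\sqrt{kn})$. If $G$ is a union of $k$ edge-disjoint spanning trees and satisfies (W), then*
$$\log\mathbf P(|Z_w|^*>b)\le-(1+o(1))\frac{2\epsilon(1-\epsilon)b^2}{k}.$$
*For any such $k$ and $b$, there are $n$-point metric spaces whose $k$-MSTs satisfy (W) and have $\log\mathbf P(Z_w^*>b)\sim-2\epsilon(1-\epsilon)b^2/k$.*

The graphs constructed for Theorem 3.3 also meet conditions (C1) and (C2) for the Gaussian limit in Wu et al. (2026). Nevertheless, the true exponent is only a fraction $4\epsilon(1-\epsilon)/k$ of the Gaussian one.

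For $\epsilon=0.05$, the worst-case exponents of $Z_w^*$ are as follows.

| Graphs | Range of $b\to\infty$ | Worst-case $-\log\mathbf P(Z_w^*>b)$ | Attained by |
|---|---|---|---|
| all | $b=o(n)$ | $0.220\,b$ | small clique |
| (W) | $k\ll b\ll\sqrt{kn}$ | $0.557\,b$ | hubs |
| (W) | $b=O(k)$ | $0.707\,b$ | large clique |
| $k$-MST with (W) | $k\ll b\ll\sqrt{kn}$ | $0.095\,b^2/k$ | groups of hubs |

The worst-case exponents for $Z_w$ in Theorems 3.1 and 3.2 are also those of $M$ and $\sqrt S$. Indeed $Z_w\le M\le\sqrt S$, while $\sqrt S>b$ forces $|Z_w|>(1-\delta)b$ or $|Z_{\rm diff}|>\sqrt\delta\,b$, and the last event is negligible by Theorem 3.1.

The restriction $b=o(\sigma)$ cannot be dropped from Theorem 3.2(i), as Theorem 3.1(i) shows. Lemma 4.1 below gives $|Z_w|^*\le C\sigma$, so only thresholds of the same order as $\sigma$ are left out. We do not determine the exponent for each prescribed ratio $b/\sigma$, nor for $k$-MSTs with $b=O(k)$.

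The proofs first compare the scan with a quadratic form in independent Bernoulli variables. For Theorem 3.2, the tail of this form is bounded through an entropy minimization. The main step uses the integrality of the edge weights to separate any configuration into a clique part and a hub part that do not interact. Theorem 3.3 follows from a differential inequality for the moment generating function. All lower bounds come from one change of measure.

## 4. Proof of Theorems 3.1–3.3

### 4.1. Expressions for $Z_w$ and $Z_{\rm diff}$

Let $A$ be the adjacency matrix. As in Wu et al. (2026), define its centered version by $B_{ii}=0$ and
$$B_{ij}=A_{ij}-\alpha_i-\alpha_j\quad(i\ne j),\qquad \alpha_i=\frac1{n-2}\Big(d_i-\frac{|G|}{n-1}\Big).$$
The rows of $B$ sum to zero, so $B$ is orthogonal to $A-B$. It follows that
$$\|B\|_F^2=2\sigma^2,\qquad \|A-B\|_F^2=2(|G|-\sigma^2)\le\frac{2}{n-2}\sum_id_i^2.\tag{2}$$

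Let $x_i(t)$ indicate that node $i$ is among the first $t$. Since $R_2=|G|-\sum_id_ix_i+R_1$, we have
$$R_w(t)-\mathbf ER_w(t)=Q(t):=\sum_{i<j}B_{ij}x_i(t)x_j(t),\qquad R_{\rm diff}(t)-\mathbf ER_{\rm diff}(t)=\sum_i\tilde d_ix_i(t).$$
Because the row sums vanish, $Q(t)$ is unchanged if one constant is subtracted from all the $x_i(t)$.

The next lemma is the form in which we use integrality.

**Lemma 4.1.** *For every graph on $n\ge4$ nodes, $\max_{i,j}|B_{ij}|\le2$ and $\sum_{i,j}|B_{ij}|\le8\sigma^2$.*

*Proof.* For distinct $i,j,p,q$, let $w_{ijpq}=B_{ij}-B_{jp}+B_{pq}-B_{qi}$. The $\alpha$'s cancel, so this is an integer in $[-2,2]$. The zero row sums give
$$\sum_{p,q}w_{ijpq}=\{(n-2)(n-3)+2(n-3)+2\}B_{ij}=(n-1)(n-2)B_{ij},$$
which proves the first claim. A cyclic shift of the indices changes the sign of $w$. Therefore
$$(n-1)(n-2)\sum_{i,j}|B_{ij}|\le\sum|w_{ijpq}|\le\sum w_{ijpq}^2=4\sum w_{ijpq}B_{ij}=8(n-1)(n-2)\sigma^2.\qquad\square$$

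Generate the ordering from the ranks of independent uniform variables $U_1,\dots,U_n$. The count $N_u=\#\{i:U_i\le u\}$ is independent of the ordering. The variables
$$\xi_i=\frac{\mathbf 1\{U_i\le u\}-u}{\sqrt{u(1-u)}}$$
are independent and standardized, and $|\xi_i|\le C$ for $u\in[\epsilon,1-\epsilon]$. Put $f(\mu)=\mu^TB\mu/(2\sigma)$ and
$$Y_u=f(\xi)=\frac{Q(N_u)}{u(1-u)\sigma},\qquad Y'_u=V_G^{-1/2}\sum_i\tilde d_i\xi_i.\tag{3}$$

**Lemma 4.2.** *For $\delta\in(0,1)$, $n\ge n_\delta$, $b\ge1$ and every graph,*
$$\mathbf P\big((\pm Z_w)^*>b\big)\le C_\delta\sup_{\epsilon\le u\le1-\epsilon}\mathbf E\big(\pm Y_u-(1-\delta)b\big)_+.$$
*The same holds for $Z_{\rm diff}$ and $Y'_u$.*

*Proof.* Uniform subsampling of the first $t$ nodes, or of the last $n-t$, gives
$$\mathbf E[Q(s)\mid x(t),\dots,x(n)]=\frac{s(s-1)}{t(t-1)}Q(t)\qquad(s\le t),\tag{4}$$
$$\mathbf E[Q(s)\mid x(t)]=\frac{(n-s)(n-s-1)}{(n-t)(n-t-1)}Q(t)\qquad(s\ge t).$$
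Take $t$ in the scan range and $u=t/n$. The ratios above lie in $[0,1]$, and $N_u$ has mean $t$ and variance at most $n/4$. Averaging over $s=N_u$ therefore gives $\mathbf E[Y_u\mid x(t)]=\rho_tZ_w(t)$, with $\rho_t\to1$ uniformly in $t$.

Cover the scan range by blocks $[t,(1+\eta)t]$, whose number depends only on $\epsilon$ and $\eta$. For $s$ in the block starting at $t$, (4) gives
$$\mathbf E[\rho_tZ_w(t)\mid x(s),\dots,x(n)]=\rho_t\frac{t(t-1)v_s}{s(s-1)v_t}Z_w(s).$$
The coefficient exceeds $1-\delta/2$ if $\eta$ is small and $n$ is large. The left side is a reverse martingale in $s$. By Doob's inequality and then Jensen's, the probability that $Z_w$ exceeds $b$ in the block is at most
$$\frac{2}{\delta b}\mathbf E\big(\rho_tZ_w(t)-(1-\delta)b\big)_+\le\frac2{\delta b}\mathbf E\big(Y_u-(1-\delta)b\big)_+.$$
Sum over the blocks. The argument for $-Z_w$ is identical. For $Z_{\rm diff}$, the two ratios become $s/t$ and $(n-s)/(n-t)$. $\square$

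### 4.2. Upper bounds in Theorem 3.1

The inequality of Kearns and Saul (1998), proved in Berend and Kontorovich (2013), states that $\Lambda_u(\theta):=\log\mathbf Ee^{\theta\xi_1}\le\kappa(u)\theta^2/2$ for all real $\theta$. Thus
$$\Lambda_u(\theta)\le\kappa\theta^2/2\qquad(\epsilon\le u\le1-\epsilon).\tag{5}$$

Let $\Gamma$ be symmetric with zero diagonal and $\kappa\|\Gamma\|_{\rm op}<1$. The form $\xi^T\Gamma\xi$ is affine in each coordinate. By (5), replacing the coordinates one at a time by independent $N(0,\kappa)$ variables can only increase its exponential moment. This standard comparison, together with $\operatorname{tr}\Gamma=0$, gives
$$\log\mathbf Ee^{\xi^T\Gamma\xi/2}\le-\tfrac12\log\det(I-\kappa\Gamma)\le\frac{\kappa^2\|\Gamma\|_F^2}{4(1-\kappa\|\Gamma\|_{\rm op})}.\tag{6}$$

Since $\|B\|_{\rm op}\le\sqrt2\sigma$, (6) yields $\mathbf Ee^{\pm\theta Y_u}\le C_\delta$ for $\theta=(1-\delta)/(\sqrt2\kappa)$. Also, (5) yields $\mathbf Ee^{\theta Y'_u}\le e^{\kappa\theta^2/2}$ for all $\theta$. Now use Lemma 4.2 and
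$$\mathbf E(Y-y)_+\le\theta^{-1}e^{-\theta y}\,\mathbf Ee^{\theta Y}\qquad(\theta>0),\tag{7}$$
taking $\theta=(1-\delta)b/\kappa$ in the case of $Y_u'$. After renaming $\delta$, these are the two upper bounds.

### 4.3. Upper bounds in Theorem 3.2

For real $a$ with $p=u+a\sqrt{u(1-u)}\in[0,1]$, let
$$I_u(a)=p\log\frac pu+(1-p)\log\frac{1-p}{1-u}.$$
For a vector $\mu$, let $I_u(\mu)=\sum_iI_u(\mu_i)$. The function $I_u$ is the Legendre transform of $\Lambda_u$. Uniformly in $u\in[\epsilon,1-\epsilon]$,
$$I_u(a)\ge\frac{a^2}{2\kappa},\qquad I_u(a)=\frac{a^2}2\{1+O(|a|)\},\qquad\text{and}\qquad I_\epsilon(\gamma)=\frac{\gamma^2}{2\kappa}.\tag{8}$$
These follow, respectively, from (5), from Taylor's formula, and by substituting $p=1-\epsilon$.

The next lemma is a mean-field bound of the kind developed by Chatterjee and Dembo (2016) and Basak and Mukherjee (2017). Its conditioning step follows Csiszár (1984). We need an error of $o(b)$ however slowly $b$ grows, so we give a proof.

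**Lemma 4.3.** *Let $b\to\infty$ and fix $c>0$. Suppose that*
$$|f(\mu)|\le I_u(\mu)/c+o(b)\tag{9}$$
*uniformly over $u\in[\epsilon,1-\epsilon]$ and $\mu$ with $I_u(\mu)\le cb$. Then $\log\mathbf P(|Z_w|^*>b)\le-(c+o(1))b$.*

*Proof.* Fix a small $\delta>0$ and let $\eta>0$ be much smaller. Write $B/\sigma=B_1+B_2$, where $B_1$ is the spectral part with eigenvalues exceeding $\eta$ in absolute value. It has rank $r\le2/\eta^2$, and $|\operatorname{tr}B_2|=|\operatorname{tr}B_1|\le2/\eta$.

Let $B_2^\circ$ be $B_2$ with its diagonal removed. Then $\|B_2^\circ\|_{\rm op}\le2\eta$ and $\|B_2^\circ\|_F^2\le2$. Since $\xi_i^2=1+\gamma_u\xi_i$ for a constant $\gamma_u$ with $|\gamma_u|\le\gamma$,
$$\xi^TB_2\xi=\xi^TB_2^\circ\xi+\operatorname{tr}B_2+\gamma_u\sum_i(B_2)_{ii}\xi_i.$$
The last sum has a Gaussian tail by (5). Applying (6) to $B_2^\circ/(4\kappa\eta)$ gives, for large $n$ and small $\eta$,
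$$\mathbf P\big(\tfrac12\xi^TB_2\xi>\delta b\big)\le C_\eta e^{-\delta b/(8\kappa\eta)}\le C_\eta e^{-cb}.$$

Let $\Pi$ project onto the range of $B_1$, and let $R^2=8\kappa c$. A $1/2$-net of the unit sphere of this range, together with (5), gives $\mathbf P(\|\Pi\xi\|>R\sqrt b)\le5^re^{-cb}$.

Cover the ball of radius $R\sqrt b$ in this range by convex subsets $\mathcal K$ of diameter at most $\eta\sqrt b$. Their number can be bounded independently of $n$. For each of them, consider the event
$$\mathcal E=\{\Pi\xi\in\mathcal K,\ \tfrac12\xi^TB_1\xi>(1-2\delta)b\}.$$
If $\mathbf P(\mathcal E)>0$, let $\mu=\mathbf E[\xi\mid\mathcal E]$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Hence $-\log\mathbf P(\mathcal E)\ge I_u(\mu)$.

If $I_u(\mu)\le cb$, then $\|\mu\|^2\le2\kappa cb$ by (8). Since $\Pi\mu\in\mathcal K$,
$$f(\mu)\ge(1-2\delta)b-\sqrt2R\eta b-\eta\kappa cb\ge(1-3\delta)b.$$
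By (9), we therefore have $I_u(\mu)\ge c(1-3\delta-o(1))b$ in every case.

Combining these estimates gives $\mathbf P(Y_u>(1-\delta)b)\le e^{-c(1-4\delta)b}$ for large $n$, uniformly in $u$. Each moment of $Y_u$ is uniformly bounded by Section 4.2. Hölder's inequality then gives
$$\mathbf E\big(Y_u-(1-\delta)b\big)_+\le C_\delta e^{-c(1-4\delta)(1-\delta)b}.$$
The same holds for $-Y_u$. Apply Lemma 4.2 and let $\delta\to0$. $\square$

It remains to verify (9). In both parts of the theorem, (8) allows us to assume $\|\mu\|^2=O(b)$.

*Proof of Theorem 3.2(i).* Put $\omega=b/\sigma\to0$, and fix a small $\lambda$ with $1/\lambda$ an integer. As $\eta$ runs through $\lambda^2,\lambda^4,\dots,\lambda^{2/\lambda}$, the intervals $(\lambda\omega/\eta,\ \omega/(\lambda\eta)]$ are disjoint. For one such $\eta$, the coordinates of $\mu$ whose absolute values lie in this interval form a vector $\mu_{\rm gap}$ with $\|\mu_{\rm gap}\|^2\le\lambda\|\mu\|^2$.

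For large $n$ we have $\omega/(\lambda\eta)<\eta$. Split the other coordinates by absolute value:
$$\mu_{\rm hi}:\ (\eta,\infty),\qquad \mu_{\rm mid}:\ \Big(\frac{\omega}{\lambda\eta},\,\eta\Big],\qquad \mu_{\rm lo}:\ \Big[0,\,\frac{\lambda\omega}\eta\Big].$$
Deleting $\mu_{\rm gap}$ changes $\mu^TB\mu$ by $O(\sqrt\lambda\,b\sigma)$. The first bound in Lemma 4.1 gives
$$|\mu_{\rm hi}^TB(\mu_{\rm hi}+2\mu_{\rm mid})|\le4\|\mu_{\rm hi}\|_1\|\mu_{\rm hi}+\mu_{\rm mid}\|_1\le4\,\frac{\|\mu\|^2}{\eta}\cdot\frac{\lambda\eta\|\mu\|^2}{\omega}=O(\lambda b\sigma).$$
The second bound gives
$$|\mu_{\rm lo}^TB(\mu_{\rm lo}+2\mu_{\rm mid})|\le8\sigma^2\cdot\frac{\lambda\omega}\eta\cdot2\eta=16\lambda b\sigma.$$

Only the hub term $2\mu_{\rm hi}^TB\mu_{\rm lo}$ and the clique term $\mu_{\rm mid}^TB\mu_{\rm mid}$ remain, and they involve disjoint coordinates. A block of $B$ with disjoint row and column sets has Frobenius norm at most $\sigma$. Hence
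$$\begin{aligned}|f(\mu)|&\le\|\mu_{\rm hi}\|\,\|\mu_{\rm lo}\|+\frac{\|\mu_{\rm mid}\|^2}{\sqrt2}+O(\sqrt\lambda\,b)\\&\le\sqrt\kappa\Big(\frac{\|\mu_{\rm hi}\|^2}{2\kappa}+\frac{\|\mu_{\rm lo}\|^2}2\Big)+\sqrt2\,\frac{\|\mu_{\rm mid}\|^2}2+O(\sqrt\lambda\,b)\\&\le\max(\sqrt2,\sqrt\kappa)\,I_u(\mu)+O(\sqrt\lambda\,b).\end{aligned}$$
The last step uses the first relation in (8) for $\mu_{\rm hi}$, and the second for the other two vectors, whose entries are at most $\lambda^2$ in absolute value. The implied constants do not depend on $\lambda$. Letting $\lambda\to0$ proves (9) with $1/c=\max(\sqrt2,\sqrt\kappa)$. $\square$

*Proof of Theorem 3.2(ii).* Fix $\lambda>0$ and let $H=\{i:|\mu_i|>\lambda\}$. Then $|H|=O(b/\lambda^2)$. By (W) and $b=O(k)$,
$$\sum_{i\in H}d_i\le\Big(|H|\sum_id_i^2\Big)^{1/2}=o(kn).$$
Together with (2), this shows that the rows of $B$ indexed by $H$ have Frobenius norm $o(\sigma)$. Deleting the coordinates in $H$ therefore changes $f(\mu)$ by $o(b)$. Thus
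$$|f(\mu)|\le\frac1{\sqrt2}\sum_{i\notin H}\mu_i^2+o(b)\le\sqrt2(1+C\lambda)I_u(\mu)+o(b).$$
This proves (9) with $c=1/\sqrt2$. $\square$

### 4.4. Upper bound in Theorem 3.3

Orient each of the $k$ trees towards node 1, and let $e_{ji}$ indicate an arc from $j$ to $i$. Node 1 has out-degree $0$ and every other node has out-degree $k$. Also $e_{ij}e_{ji}=0$ and $d_i\ge k$. Since $|G|=k(n-1)$,
$$\alpha_i=\frac{d_i-k}{n-2}\ge0,\qquad\sum_i\alpha_i=k.\tag{10}$$

Put $m_{ji}=e_{ji}-\alpha_i$ for $i\ne j$, and $m_{jj}=0$. Then $B_{ij}=m_{ij}+m_{ji}$, so
$$F:=\sigma Y_u=\sum_j\xi_jT_j,\qquad T_j=\sum_im_{ji}\xi_i.$$
From (10),
$$\sum_i|m_{ji}|\le2k,\qquad\sum_j|m_{ji}|\le3d_i,\qquad\sum_{i,j}|m_{ij}m_{ji}|\le3k^2.\tag{11}$$

Let $s_j=\sum_ie_{ji}\xi_i$, let $\bar s$ be their average, and let $\beta=\sum_i\alpha_i\xi_i$. Counting incoming arcs gives $n\bar s=(n-2)\beta+k\xi_1$, so $|\bar s-\beta|\le Ck/n$. Moreover,
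$$T_j=(s_j-\bar s)+(\bar s-\beta)+\alpha_j\xi_j.$$
All the $s_j$ lie in one interval of length $k/\sqrt{u(1-u)}$. Their empirical variance is thus at most $\tau^2$, where $\tau=k/\{2\sqrt{\epsilon(1-\epsilon)}\}$. Consequently, for every outcome,
$$\sum_jT_j^2\le(\sqrt n\,\tau+Ck)^2=(1+o(1))n\tau^2.\tag{12}$$

Set $\theta=b\sigma/(n\tau^2)$. Then $\theta k=O(b/\sqrt{kn})\to0$, so $D=\sqrt{k/\theta}$ satisfies $k=o(D)$ and $\theta D\to0$. Let $H=\{j:d_j>D\}$ and let $L$ be its complement. We have $|H|\le2kn/D=o(n)$. Write $F=F_H+F_L$ according to whether $j\in H$ or $j\in L$.

*Nodes of high degree.* We use decoupling, as in Rudelson and Vershynin (2013). If $J$ is a uniformly random subset of the nodes, then
$$F_H=4\,\mathbf E_J\sum_{j\in H\cap J}\xi_j\sum_{i\notin J}m_{ji}\xi_i.$$
The inner sums are at most $Ck$ in absolute value. Apply Jensen's inequality, condition on $(\xi_i)_{i\notin J}$, and use (5). This gives
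$$\log\mathbf Ee^{\lambda F_H}\le C\lambda^2k^2|H|\qquad(\lambda\in\mathbb R).\tag{13}$$

*Nodes of low degree.* We bound the derivative of the log moment generating function through conditional means, in the spirit of Chatterjee (2007). For $|\lambda|\le2\theta$, let $\mathbf E_\lambda$ denote expectation under the law tilted by $e^{\lambda F_L}$. For $j\in L$, the function $F_L$ is affine in $\xi_j$, with slope
$$\Delta_j=T_j+\sum_{i\in L}m_{ij}\xi_i,\qquad|\Delta_j|\le Cd_j\le CD.$$
Hence
$$\mathbf E_\lambda[\xi_j\mid(\xi_i)_{i\ne j}]=\Lambda_u'(\lambda\Delta_j)=\lambda\Delta_j+O(\lambda^2Dd_j)=O(|\lambda|D).\tag{14}$$
Since $T_j$ does not involve $\xi_j$ and $|T_j|\le Ck$,
$$\mathbf E_\lambda F_L=\lambda\,\mathbf E_\lambda\sum_{j\in L}T_j^2+\lambda\,\mathbf E_\lambda\sum_{i,j\in L}\xi_im_{ij}T_j+O(\lambda^2Dk^2n).$$

In the double sum, write $T_j=m_{ji}\xi_i+T_j^{(i)}$. By (11), the first parts contribute $O(k^2)$ in total. For each $i$, the sum $\sum_{j\in L}m_{ij}T_j^{(i)}$ is $O(k^2)$ and does not involve $\xi_i$. By (14), the second parts therefore contribute $O(|\lambda|Dk^2n)$ in expectation. Both contributions are $o(n\tau^2)$.

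With (12), we obtain $|\mathbf E_\lambda F_L|\le(1+o(1))|\lambda|n\tau^2$. Integrating in $\lambda$ gives
$$\log\mathbf Ee^{\lambda F_L}\le(1+o(1))\lambda^2n\tau^2/2\qquad(|\lambda|\le2\theta).\tag{15}$$

Combine (13) and (15) by Hölder's inequality, with a fixed exponent $p\in(1,2)$ on $e^{\pm\theta F_L}$, and then let $p\downarrow1$. Uniformly in $u$,
$$\log\mathbf Ee^{\pm\theta\sigma Y_u}\le(1+o(1))\theta^2n\tau^2/2.$$
Since $\theta\sigma\sim4\epsilon(1-\epsilon)b/k\to\infty$, Lemma 4.2 and (7) give
$$\log\mathbf P(|Z_w|^*>b)\le-(1-2\delta+o(1))\frac{b^2\sigma^2}{2n\tau^2}.$$
Finally, $\sigma^2/(2n\tau^2)\sim2\epsilon(1-\epsilon)/k$, and $\delta$ is arbitrary. $\square$

### 4.5. The extremal graphs

**Lemma 4.4.** *Fix $u\in(\epsilon,1-\epsilon)$ and let $b\to\infty$. Suppose that $I_u(\mu)$ is defined, $\|\mu\|^2=o(n)$, $\|B\mu\|=o(b\sigma)$ and $\liminf f(\mu)/b>1$. Then*
$$\log\mathbf P(Z_w^*>b)\ge-(1+o(1))\{I_u(\mu)+\log2\}.$$
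*The same holds for $Z_{\rm diff}^*$ if the last two assumptions are replaced by $\liminf\sum_i\tilde d_i\mu_i/(b\sqrt{V_G})>1$.*

*Proof.* Under a new law $\tilde{\mathbf P}$, let the $U_i$ be independent, uniform on each side of $u$, with
$$\tilde{\mathbf P}(U_i\le u)=u+\mu_i\sqrt{u(1-u)}.$$
Its relative entropy with respect to $\mathbf P$ is $I_u(\mu)$, and $\xi$ now has mean $\mu$. Writing $\zeta=\xi-\mu$, we have
$$Y_u=f(\mu)+\sigma^{-1}(B\mu)^T\zeta+f(\zeta).$$
Thus $Y_u$ has mean $f(\mu)$ and variance at most $C(1+\|B\mu\|^2/\sigma^2)=o(b^2)$.

Also $N_u/n\to u$ in probability, because $|\sum_i\mu_i|\le\sqrt n\|\mu\|=o(n)$. So $N_u$ lies in the scan range with probability tending to one, and (3) gives $Z_w(N_u)=(1+o_P(1))Y_u$. The event $\mathcal E=\{Z_w^*>b\}$ therefore has $\tilde{\mathbf P}(\mathcal E)\to1$. The data-processing inequality
$$I_u(\mu)\ge\tilde{\mathbf P}(\mathcal E)\log\{1/\mathbf P(\mathcal E)\}-\log2$$
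completes the proof. For $Z_{\rm diff}$, use $Y_u'$, whose variance under $\tilde{\mathbf P}$ is bounded. $\square$

In each example we take $u=\epsilon+\delta$, let $n\to\infty$, and then let $\delta\downarrow0$. Put $a=(1+\delta)\gamma$. By (8), $I_u(a)\to\gamma^2/(2\kappa)$ as $\delta\downarrow0$. Unspecified coordinates of $\mu$ are zero.

In Examples 1–3, all degrees are $o(n)$, so $\sum_id_i^2=o(n|G|)$. Also $\|\mu\|^2=O(b)=o(n)$. It follows from (2) that $\|B\mu\|=o(b\sigma)$ and
$$f(\mu)=|G|^{-1/2}\sum_{(i,j)\in G}\mu_i\mu_j+o(b).$$

**Example 1: the small clique, Theorem 3.1(i).** Put $\mu_i=a$ on the clique. Then $f(\mu)\sim a^2h/\sqrt2\sim(1+\delta)^2b$. The cost $I_u(\mu)=hI_u(a)$, divided by $b$, tends to $1/(\sqrt2\kappa)$.

**Example 2: the large clique, Theorem 3.2(iii).** Here $b=o(h)$ and $h=o(n)$. Put $\mu_i=(1+\delta)(\sqrt2\,b/h)^{1/2}$ on the clique, and note that this tends to zero. Then $f(\mu)\sim(1+\delta)^2b$ and $I_u(\mu)\sim(1+\delta)^2b/\sqrt2$.

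**Example 3: hubs, Theorem 3.2(iii).** The assumptions give $b=o(\ell)$ and $h+\ell=o(n)$. Put $\mu_i=a$ on the $h$ hubs. On their $\ell$ neighbors put $\mu_i=\nu:=(1+\delta)\kappa^{-1/4}\sqrt{b/\ell}$, which tends to zero. Then $f(\mu)\sim a\nu\sqrt{h\ell}\sim(1+\delta)^2b$, and
$$\frac{I_u(\mu)}b=\frac{hI_u(a)+\ell I_u(\nu)}b\longrightarrow\frac1{2\sqrt\kappa}+\frac1{2\sqrt\kappa}=\frac1{\sqrt\kappa}.$$

**Example 4: $Z_{\rm diff}$, Theorem 3.1(ii).** Here $h=o(n)$. The $h$ hubs have $\tilde d_i\sim n/2$, and all other nodes have $|\tilde d_i|\le h$. Thus $V_G\sim hn^2/4$ and $k\sim h/2$, so (D) holds. Put $\mu_i=a$ on the hubs. Then $\|\mu\|^2=o(n)$,
$$V_G^{-1/2}\sum_i\tilde d_i\mu_i\sim a\sqrt h\sim(1+\delta)b,\qquad I_u(\mu)/b^2\to1/(2\kappa).$$

**Example 5: the $k$-MST, Theorem 3.3.** Choose an even $r\to\infty$ with $r=o(b^2/k^2)$. Then $rk=o(n)$. Form $r$ groups, each containing $k$ hubs, and divide the other $n-rk$ nodes among the groups as evenly as possible.

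By Walecki's construction (see Alspach, 2008), the complete graph on the $rk$ hubs decomposes into $rk/2\ge k$ Hamiltonian paths. For $1\le l\le k$, let $\mathcal T_l$ consist of the $l$th path and the edges joining each non-hub to the $l$th hub of its group. These are edge-disjoint spanning trees. Give the edges of $\mathcal T_l$ length $1+l/(k+1)$, and give all remaining pairs length $2$. This defines a metric whose $k$-MST is $G=\bigcup_l\mathcal T_l$.

Hubs have degree $(1+o(1))n/r$ and non-hubs have degree $k$. Thus (W) holds, and $\max_i\tilde d_i^{\,2}=o(V_G)$. Moreover,
$$\|A\|_{\rm op}\le\sqrt{k(n/r+1)}+2k=o(\sigma),$$
so $\|B\|_{\rm op}=o(\sigma)$ by (2). These bounds on $\tilde d_i$ and $B$ are the conditions for the Gaussian limit mentioned after Theorem 3.3.

Let $\nu=2(1+\delta)\sqrt{u(1-u)}\,b/\sqrt{kn}$, which tends to zero. In half of the groups, put $\mu_i=\sqrt{(1-u)/u}$ on the hubs and $\mu_i=\nu$ on the other nodes. In the remaining groups, put $\mu_i=-\sqrt{u/(1-u)}$ on the hubs and $\mu_i=-\nu$ on the other nodes. This forces half of the hubs before the split and half after it.

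We have $\sum_i\mu_i=O(rk)$, and at most $rk^2$ edges join two hubs. Using (10),
$$\sigma f(\mu)=\sum_{(i,j)\in G}\mu_i\mu_j-\Big(\sum_i\alpha_i\mu_i\Big)\Big(\sum_j\mu_j\Big)+\sum_i\alpha_i\mu_i^2=(1+o(1))\frac{nk\nu}{2\sqrt{u(1-u)}}+O(rk^2).$$
Since $rk^2=o(b^2)=o(b\sigma)$, this gives $f(\mu)\sim(1+\delta)b$. Next, $\|\mu\|^2=O(b^2/k)=o(n)$, and hence $\|B\mu\|=o(b\sigma)$. Finally,
$$I_u(\mu)=O(rk)+(1+o(1))\frac{n\nu^2}2\sim(1+\delta)^2\,\frac{2u(1-u)b^2}k.$$

Applying Lemma 4.4 to these five examples gives all the lower bounds and completes the proof of Theorems 3.1–3.3. $\square$
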